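# The Gradient Complexity of Continual Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual finite-sum minimization: $n$ smooth losses arrive one at a time, and after each arrival the learner must output an $\epsilon$-minimizer of the average of the losses seen so far. For strongly convex averages, the best known method uses $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradient queries, while the known lower bound excludes $O(n/\epsilon^\alpha)$ only for $\alpha<1/4$. We show that the true complexity is $\tilde\Theta(\min\{1/\epsilon,\sqrt{n/\epsilon},n^2\})$, and that it is exactly $\Theta(\sqrt{n/\epsilon})$ for $n^{-3}\le\epsilon\le n^{-1}$. Our bounds are also tight in the condition number, and the lower bound holds for all randomized algorithms. We obtain bounds that match up to logarithms without strong convexity as well. The algorithm lets every loss keep a very noisy estimate of its own gradient, with mean-zero error, and averages these estimates.

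## 1 Introduction

Most learning algorithms minimize an average of losses, one for each training example. For a fixed training set the cost of doing so is well understood. Variance-reduced methods (Johnson and Zhang, 2013; Allen-Zhu, 2018) minimize a strongly convex average of $n$ smooth convex losses with $\tilde O(n+\sqrt{n\kappa})$ gradient queries, where $\kappa$ is the condition number, and this is optimal (Woodworth and Srebro, 2016; Lan and Zhou, 2018). Training sets grow, however, and a deployed model should stay accurate on all the data collected so far.

This paper asks what it costs to keep the model up to date. Losses $f_1,\dots,f_n$ arrive in order, and after the $t$-th arrival we must output an $\epsilon$-minimizer of $(f_1+\dots+f_t)/t$. No statistical assumption is made on the sequence. Solving the $n$ problems separately takes $\tilde O(n^2)$ queries with variance reduction and $O(n/\epsilon)$ with stochastic gradient descent.

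Several papers handle growing samples when the data are i.i.d. and only statistical accuracy is required (Frostig et al., 2015; Daneshmand et al., 2016; Jothimurugesan et al., 2018). The general problem was posed by Mavrothalassitis et al. (2024). Their method, CSVRG, reuses a full gradient computed at an old iterate and makes $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ queries. They also showed that, within a restricted class of first-order methods, no bound $O(n/\epsilon^\alpha)$ with $\alpha<1/4$ is possible. To our knowledge these are the best known results. They leave open the right exponent, whether a bound of the form $n/\epsilon^\alpha$ is the right answer at all, and the role of the condition number.

We settle all three questions. The exponent $1/3$ cannot be lowered by any randomized algorithm. Nevertheless, $n/\epsilon^{1/3}$ is polynomially too large whenever $\epsilon=n^{-a}$ with $0<a<3$, and we give an algorithm with the optimal cost. We then treat convex losses without strong convexity.

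Several of our ingredients are known. The inner solver is proximal SVRG (Xiao and Zhang, 2014) with an inexact anchor gradient, as in Frostig et al. (2015), and with the weighted averaging of Lacoste-Julien et al. (2012). Recursive gradient corrections come from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), and Asi et al. (2021) arranged such corrections on a binary tree. The lower bound uses the chain of Nesterov (2004) with the random rotations and flat regions of Woodworth and Srebro (2016). Its new feature is that each burst of arrivals activates a fresh hard problem inside the *old* losses, on which no work could have been done in advance.

## 2 Background

### 2.1 Continual finite-sum minimization

Let $X\subset\mathbb R^d$ be a known compact convex set with Euclidean projection $\Pi_X$. The sequence $f_1,\dots,f_n$ is fixed in advance but unknown. We write
$$
g_t=\frac1t\sum_{j\le t}f_j,\qquad x_t^*\in\arg\min_X g_t,\qquad \Delta_t(x)=g_t(x)-g_t(x_t^*).
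$$

**Assumption 2.1.** Each $f_j:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_j\|\le G$ on $X$.

At stage $t$ an algorithm may make any number of queries. A query names $j\le t$ and $x\in X$ and returns $f_j(x)$ and $\nabla f_j(x)$. The algorithm then outputs $\hat x_t\in X$. It is *$\epsilon$-accurate* if $\mathbb E\Delta_t(\hat x_t)\le\epsilon$ for every $t\le n$. It may be randomized, and its memory and other computation are unrestricted.

The *complexity* of a class of instances is the smallest worst-case expected total number of queries of an $\epsilon$-accurate algorithm. The worst case ranges over all dimensions.

### 2.2 Problem classes

We combine Assumption 2.1 with one of the following two conditions.

**Assumption 2.2 (strongly convex case).** Each $g_t$ is $\mu$-strongly convex on $X$. Here we set
$$N=G/\sqrt{\mu\epsilon},\qquad \kappa=L/\mu.$$

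**Assumption 2.3 (convex case).** The diameter of $X$ is at most $D$. Here we set
$$N=GD/\epsilon,\qquad\kappa=LD^2/\epsilon.$$

The two definitions agree when $\mu=\epsilon/D^2$. We always take $\kappa\le N^2$, which means $\epsilon\le G^2/L$. This is the range in which smoothness is informative, since every convex $G$-Lipschitz function is within $\epsilon$ of a $(G^2/\epsilon)$-smooth one. Under Assumption 2.2 we will often use
$$
\Delta_t(x)\ge\frac\mu2\|x-x_t^*\|^2\qquad(x\in X).\tag{1}
$$

### 2.3 Algorithm

We describe the algorithm under Assumption 2.2. The stages after the first are divided into epochs $T+1,\dots,2T$ for $T=1,2,4,\dots$, with the last epoch cut off at $n$. In a given epoch, let $s$ be the largest power of two not exceeding $\max\{1,T/(2N)\}$, and put
$$
K=T/s,\qquad\rho=\max\{1,N/T\},\qquad M=\min\{T,N^2\},\qquad p=\min\{1,64N^2/T\}.
$$
These definitions give
$$
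s/T\le\rho/N,\qquad K\rho\le4N,\qquad pT\le64M.\tag{2}
$$
The model is updated only at the *checkpoints* $t_k=T+ks$ for $0\le k\le K$. The point $x_k$ computed at stage $t_k$ is output until the next checkpoint, and $x_0$ is the output of stage $T$.

The first routine improves a point $y$, given an estimate $w$ of $\nabla g_t(y)$.

> **Algorithm 1:** $\mathrm{Solve}(t,y,w,I)$
>
> Set $a=32\kappa$ and $z_0=y$. For $i=0,\dots,I-1$, draw $j$ uniformly from $\{1,\dots,t\}$ and set
> $$z_{i+1}=\Pi_X\big(z_i-\eta_i(\nabla f_j(z_i)-\nabla f_j(y)+w)\big),\qquad\eta_i=\frac2{\mu(i+a+1)}.$$
> Return the average of $z_1,\dots,z_I$ in which $z_{i+1}$ has weight proportional to $i+a$.

The second routine supplies $w$. It takes a deterministic *schedule*. A schedule declares some indices in $\{0,\dots,K-1\}$, including $0$, to be *roots*. It gives every other index $k$ a parent $\pi(k)<k$ and a probability $q_k$.

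> **Algorithm 2:** Tracking epoch
>
> For $k=0,\dots,K-1$, do the following at stage $t_{k+1}$.
>
> 1. For every $j\le t_{k+1}$, use a fresh independent coin $\xi$ to form $h_j^k$.
>    - *Start.* If $k$ is a root or $j>t_{\pi(k)+1}$, draw $\xi\sim\mathrm{Bernoulli}(p)$ and set $h_j^k=\frac\xi p\nabla f_j(x_k)$.
>    - *Correct.* Otherwise, draw $\xi\sim\mathrm{Bernoulli}(q_k)$ and set $h_j^k=h_j^{\pi(k)}+\frac\xi{q_k}\big(\nabla f_j(x_k)-\nabla f_j(x_{\pi(k)})\big)$.
> 2. Average: $w_k=\frac1{t_{k+1}}\sum_{j\le t_{k+1}}h_j^k$.
> 3. Set $x_{k+1}=\mathrm{Solve}(t_{k+1},x_k,w_k,\lceil3072\kappa\rho^2\rceil)$.

No query is made when $\xi=0$. The expected cost of a tracking epoch is therefore at most
$$
2pT\cdot\#\{\text{roots}\}+\sum_{k\text{ not a root}}\big(ps(k-\pi(k))+4Tq_k\big)+O(K\kappa\rho^2).\tag{3}
$$

### 2.4 Convergence time for a single finite sum

We use one published result as a black box (Allen-Zhu, 2018, Theorem 2.1). Let $f_1,\dots,f_t$ be convex and $L$-smooth, and let $\psi$ be a known closed $\mu$-strongly convex function. Started in $\operatorname{dom}\psi$, the Katyusha method halves the expected suboptimality of $g_t+\psi$ with $O(t+\sqrt{tL/\mu})$ queries. Its query points are convex combinations of points of $\operatorname{dom}\psi$. The following consequence is proved in Section 4.5.

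**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, given $y\in X$, one can find $x\in X$ with $\mathbb E\Delta_t(x)\le\frac34\Delta_t(y)$ using $O(t+\sqrt{t\kappa})$ queries.*

We run Algorithm 2 in the epochs with $\kappa\rho^2\le T$. The remaining epochs, which we call *direct*, use Lemma 2.1.

## 3 Main Result

Below, $c$, $C$, $N_0$ and the constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, unless we say that some parameters are fixed. Tildes hide logarithmic factors.

**Theorem 3.1.** *Let $n\ge8$, $N\ge N_0$ and $2\le\kappa\le N^2$. The complexity $Q$ under Assumptions 2.1 and 2.2 satisfies*
$$
c\,\Phi\le Q\le C\,\Phi\log(nN),\qquad
\Phi=\min\Big\{N\sqrt{\kappa\min\{n,N^2\}},\ \ n\big(n+\sqrt{n\kappa}\big)\Big\}.
$$
*If moreover $\sqrt n\le N\le n\max\{1,\sqrt{n/\kappa}\}$, then*
$$
Q=\Theta\big(N\sqrt{\kappa n}\big)=\Theta\left(\frac G\mu\sqrt{\frac{Ln}\epsilon}\right).
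$$

**Theorem 3.2.** *Let $n\ge8$ and $N_0\le N\le\kappa\le N^2$. The complexity $Q$ under Assumptions 2.1 and 2.3 satisfies*
$$
c\,\Psi\le Q\le C\,\Psi\log^2N\log n,\qquad\Psi=\min\{n,N\}\sqrt{\kappa\min\{n,\kappa\}}.
$$

For fixed $G$, $\mu$ and $L\ge2\mu$, Theorem 3.1 gives $Q=\tilde\Theta(\min\{1/\epsilon,\sqrt{n/\epsilon},n^2\})$. This compares with CSVRG as follows.

| Accuracy $\epsilon$ | CSVRG | Theorem 3.1 |
|---|---|---|
| $n^{-1}$ | $\tilde O(n^{4/3})$ | $\Theta(n)$ |
| $n^{-2}$ | $\tilde O(n^{5/3})$ | $\Theta(n^{3/2})$ |
| $n^{-3}$ | $\tilde O(n^{2})$ | $\Theta(n^{2})$ |

The last row excludes $\tilde O(n/\epsilon^\alpha+1/\sqrt\epsilon)$ for every $\alpha<1/3$. For fixed $G,\mu,L$, these conclusions also hold without convexity of the individual losses; see Section 4.6.

In Theorem 3.2, the condition $N\le\kappa$ says that $G\le LD$. For $G=L=D=1$ the theorem gives $\tilde\Theta(\min\{\epsilon^{-2},n^{3/2}\epsilon^{-1/2}\})$. In particular, all $n$ prefixes can be solved to accuracy $n^{-1/2}$ with $\tilde O(n)$ queries in total.

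The upper bounds rest on one identity. If $e_j$ is the error in the estimate of $\nabla f_j$, then
$$
\mathbb E\Big\|\frac1t\sum_je_j\Big\|^2=\frac1{t^2}\sum_j\mathbb E\|e_j\|^2+\frac1{t^2}\sum_{j\ne j'}\mathbb E\langle e_j,e_{j'}\rangle.\tag{4}
$$
This is the decomposition used to analyze one-shot averaging, where independence turns the cross terms into products of biases (Zhang et al., 2013; Tian et al., 2024).

We need (4) to be $O(\mu\epsilon)$. Stale gradients can all err in the same direction, so each would have to be accurate to $\sqrt{\mu\epsilon}$. If the cross terms vanish, each estimate may be $\sqrt t$ times less accurate, and so needs far fewer updates. Our estimates are not independent, because they jointly steer the iterates, but a martingale argument still removes the cross terms.

## 4 Proof of Theorem 3.1

We first state five lemmas, whose proofs are postponed. The first four are under Assumptions 2.1 and 2.2, and we set $\Delta_0=0$.

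**Lemma 4.1.** *Let $0\le t<t'$, $\theta=(t'-t)/t'$ and $x\in X$. Then*
$$
\Delta_{t'}(x)\le\Delta_t(x)+\theta G\|x-x_{t'}^*\|\qquad\text{and}\qquad\Delta_{t'}(x)\le2\Delta_t(x)+2\theta^2N^2\epsilon.
$$

**Lemma 4.2.** *For $x,y\in X$,*
$$\frac1t\sum_{j\le t}\|\nabla f_j(x)-\nabla f_j(y)\|^2\le4L\big(\Delta_t(x)+\Delta_t(y)\big).$$

**Lemma 4.3.** *For fixed $y\in X$, $w\in\mathbb R^d$ and $I\ge1$, the output $x$ of $\mathrm{Solve}(t,y,w,I)$ satisfies*
$$
\mathbb E\Delta_t(x)\le\frac{128\kappa}I\Delta_t(y)+\frac4\mu\|w-\nabla g_t(y)\|^2.
$$

**Lemma 4.4.** *Let $\mathcal P(k)$ consist of the indices $k,\pi(k),\pi(\pi(k)),\dots$ that precede the first root in this sequence. In Algorithm 2,*
$$
\mathbb E\|w_k-\nabla g_{t_{k+1}}(x_k)\|^2\le\frac{\mu\epsilon}{64}+V_k,
$$
*where*
$$
V_k=\frac{4L}T\sum_{i\in\mathcal P(k)}\Big(\frac1{q_i}-1\Big)\,\mathbb E\big[\Delta_{t_i}(x_i)+\Delta_{t_i}(x_{\pi(i)})\big].
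$$

The last lemma supplies both lower bounds. Let $C_1=10^4$ and $c_0=(16C_1)^{-2}$.

**Lemma 4.5.** *Define $N$ and $\kappa$ as in Assumption 2.2. Let $n\ge8$ and $\kappa\ge2$, and let $m$ be an integer with $1\le m\le n/2$ and $\max\{m,\kappa\}\le c_0N^2$. Then the complexity under Assumptions 2.1 and 2.2 is*
$$
\Omega\big(\min\{N\sqrt{m\kappa},\ n(m+\sqrt{m\kappa})\}\big).
$$
*This holds even when $X$ is a ball of radius $\varrho=6C_1\sqrt{\max\{1,m/\kappa\}\,\epsilon/\mu}$ and $d$ is polynomial in $n$ and $N$.*

**Proof of Theorem 3.1.** For the upper bound, we maintain at every checkpoint the invariant
$$
\mathbb E\Delta_{t_k}(x_k)\le\epsilon/4.\tag{5}
$$
Any stage is at most $s-1\le T/(2N)$ stages past the latest checkpoint. By Lemma 4.1, its expected error is then at most $\epsilon/2+\epsilon/2$. Thus (5) implies $\epsilon$-accuracy. Lemma 4.1 and (2) also show that (5) implies
$$
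\mathbb E\Delta_{t_{k+1}}(x_k)\le\epsilon/2+2\rho^2\epsilon\le3\rho^2\epsilon.\tag{6}
$$

*Stage 1.* Lemma 4.1 with $t=0$ shows that every point of $X$ has error at most $2N^2\epsilon$ at every stage. So $O(\log N)$ applications of Lemma 2.1 establish (5) at stage 1, at cost $O(\sqrt\kappa\log N)$.

*Direct epochs.* Suppose $\kappa\rho^2>T$. Then $T\le N^2$, since otherwise $\rho=1$ and $\kappa\le N^2<T$. Hence $M=T$. Put $\lambda=\rho^2\min\{1,\kappa/T\}\ge1$.

At checkpoint $t_{k+1}$, if $T\ge\kappa$, we compute $w=\nabla g_{t_{k+1}}(x_k)$ exactly and run $\mathrm{Solve}(t_{k+1},x_k,w,T)$. If $T<\kappa$, we keep $x_k$. By (6) and Lemma 4.3, the resulting point has expected error at most $384\lambda\epsilon$ in either case. Then $O(\log(2\lambda))$ applications of Lemma 2.1 restore (5). The cost per checkpoint is
$$
O\big((T+\sqrt{T\kappa})\log(2\lambda)\big)\le O\big((T+\sqrt{T\kappa})\sqrt\lambda\big)=O\big(\rho\sqrt{T\kappa}\big).\tag{7}
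$$
By (2), the epoch costs $O(N\sqrt{\kappa M})$.

*Tracking epochs.* Suppose $\kappa\rho^2\le T$. Then $\kappa\rho^2\le M$, because $T>N^2$ forces $\rho=1$ and we have $\kappa\le N^2$. Hence
$$R:=\big\lceil\sqrt{M/\kappa}/\rho\big\rceil\le2\sqrt{M/\kappa}/\rho.$$
Let the roots be the multiples of $R$. For every other $k$, let
$$
\pi(k)=k-1,\qquad q_k=\min\{1,832R\kappa\rho^2/T\}.
$$
Assume (5) for all indices up to $k$. By (5) and (6), each expectation in $V_k$ is at most $\frac{13}4\rho^2\epsilon$. There are fewer than $R$ terms, so
$$
V_k\le\frac{4L}T\cdot R\cdot\frac T{832R\kappa\rho^2}\cdot\frac{13}4\rho^2\epsilon=\frac{\mu\epsilon}{64}.
$$
We apply Lemma 4.3 conditionally on $(x_k,w_k)$ and use (6) and Lemma 4.4. This gives
$$
\mathbb E\Delta_{t_{k+1}}(x_{k+1})\le\frac{128\kappa\cdot3\rho^2\epsilon}{3072\kappa\rho^2}+\frac4\mu\cdot\frac{\mu\epsilon}{32}=\frac\epsilon4,\tag{8}
$$
which completes the induction. By (2), (3) and $M\le N\sqrt M$, the epoch costs
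$$
O\big(M+KM/R+KR\kappa\rho^2\big)=O\big(M+K\rho\sqrt{\kappa M}\big)=O\big(N\sqrt{\kappa M}\big).
$$

*Total cost.* Summing over the powers of two $T<n$ gives
$$
Q=O\Big(N\sqrt{\kappa\min\{n,N^2\}}\,\big(1+\max\{0,\log(n/N^2)\}\big)\Big).\tag{9}
$$
Alternatively, we can treat every stage as we treated stage 1, which costs $O(n(n+\sqrt{n\kappa})\log N)$. The better of the two methods proves the upper bound.

*Lower bound.* Put $\kappa'=\min\{\kappa,c_0N^2\}$ and $m=\min\{\lfloor n/2\rfloor,\lfloor c_0N^2\rfloor\}$. For $N_0$ large enough we have $\kappa'\ge2$, $\kappa'=\Theta(\kappa)$ and $m=\Theta(\min\{n,N^2\})$. Apply Lemma 4.5 with the smoothness constant $\kappa'\mu\le L$. If $n\le N^2$, its bound is $\Omega(\Phi)$ term by term. If $n>N^2$, then $n\ge N$, so its bound is $\Omega(N\sqrt{m\kappa'})$, which is again $\Omega(\Phi)$.

Finally, in the range given in the last part of the theorem, $\Phi=N\sqrt{\kappa n}$ and (9) has no logarithm. ∎

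### 4.1 Proof of Lemma 4.1

Since $t'g_{t'}=tg_t+\sum_{t<j\le t'}f_j$,
$$
\Delta_{t'}(x)=\frac t{t'}\big(g_t(x)-g_t(x_{t'}^*)\big)+\frac1{t'}\sum_{t<j\le t'}\big(f_j(x)-f_j(x_{t'}^*)\big)\le\Delta_t(x)+\theta G\|x-x_{t'}^*\|.
$$
By (1), the last term is at most $\theta G\sqrt{2\Delta_{t'}(x)/\mu}\le\Delta_{t'}(x)/2+\theta^2G^2/\mu$. Rearranging and using $G^2/\mu=N^2\epsilon$ gives the second claim. ∎

### 4.2 Proof of Lemma 4.2

We follow Xiao and Zhang (2014). Convexity and smoothness on $\mathbb R^d$ give
$$
\|\nabla f_j(x)-\nabla f_j(x_t^*)\|^2\le2L\big(f_j(x)-f_j(x_t^*)-\langle\nabla f_j(x_t^*),x-x_t^*\rangle\big).
$$
Since $\langle\nabla g_t(x_t^*),x-x_t^*\rangle\ge0$, the average of the right side over $j\le t$ is at most $2L\Delta_t(x)$. The same holds for $y$, and we conclude with $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

### 4.3 Proof of Lemma 4.3

We drop the subscript $t$. Let $e=w-\nabla g(y)$, $r_i=\|z_i-x^*\|$ and $d_i=\|z_{i+1}-z_i\|$. The update direction is $v_i=\nabla g(z_i)+\zeta_i+e$, where $\zeta_i$ has conditional mean zero. By Lemma 4.2, the conditional second moment of $\zeta_i$ is at most $4L(\Delta(z_i)+\Delta(y))$.

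Smoothness and strong convexity give
$$
\Delta(z_{i+1})\le\langle\nabla g(z_i),z_{i+1}-x^*\rangle+\frac L2d_i^2-\frac\mu2r_i^2.
$$
We substitute $\nabla g(z_i)=v_i-\zeta_i-e$. The projection inequality, Young's inequality and (1) give, respectively,
$$
\begin{aligned}
\langle v_i,z_{i+1}-x^*\rangle&\le\frac{r_i^2-r_{i+1}^2-d_i^2}{2\eta_i},\\
-\langle\zeta_i,z_{i+1}-x^*\rangle&\le-\langle\zeta_i,z_i-x^*\rangle+\eta_i\|\zeta_i\|^2+\frac{d_i^2}{4\eta_i},\\
-\langle e,z_{i+1}-x^*\rangle&\le\frac12\Delta(z_{i+1})+\frac{\|e\|^2}\mu.
\end{aligned}
$$
Since $\eta_i\le1/(16L)$, the total coefficient of $d_i^2$ is negative. Writing $\delta_i=\mathbb E\Delta(z_i)$, we obtain
$$
\delta_{i+1}\le\frac\mu2(i+a-1)\mathbb Er_i^2-\frac\mu2(i+a+1)\mathbb Er_{i+1}^2+8L\eta_i(\delta_i+\delta_0)+\frac{2\|e\|^2}\mu.
$$
Multiply by $i+a$ and sum over $i<I$. The distance terms telescope, and $8L\eta_i(i+a)\le a/2$. With $S=\sum_{i<I}(i+a)\delta_{i+1}$ and $W=\sum_{i<I}(i+a)$,
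$$
S\le a^2\delta_0+\frac a2\sum_{i<I}(\delta_i+\delta_0)+\frac{2W\|e\|^2}\mu\le\frac S2+a(a+I)\delta_0+\frac{2W\|e\|^2}\mu.
$$
Since $W\ge I(a+I)/2$, convexity gives $\mathbb E\Delta(x)\le S/W\le4a\delta_0/I+4\|e\|^2/\mu$. ∎

### 4.4 Proof of Lemma 4.4

Let $\xi_j^i$ be the coin of loss $j$ in step $i$. Unrolling the recursion writes the error $h_j^k-\nabla f_j(x_k)$ as one start term $(\xi_j^i/p-1)\nabla f_j(x_i)$, for some $i\le k$, plus the correction terms
$$
(\xi_j^i/q_i-1)\big(\nabla f_j(x_i)-\nabla f_j(x_{\pi(i)})\big)\qquad\text{for }i\in\mathcal P(k)\text{ with }j\le t_{\pi(i)+1}.
$$
Which terms appear is deterministic.

Order all coins first by $i$ and then by $j$. In each term, the vector is determined before the coins of step $i$ are drawn. The scalar has mean zero and is independent of everything drawn earlier. Any two distinct terms therefore have zero expected inner product. In particular, the cross terms in (4) vanish.

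There are $t_{k+1}$ start terms, each with second moment at most $(1/p-1)G^2$. Since $t_{\pi(i)+1}\le t_i$, Lemma 4.2 bounds the total second moment of the correction terms of step $i$ by
$$
4Lt_i\,(1/q_i-1)\,\mathbb E\big[\Delta_{t_i}(x_i)+\Delta_{t_i}(x_{\pi(i)})\big].
$$
Now divide by $t_{k+1}^2$, and use $T\le t_i\le t_{k+1}$ and $(1/p-1)G^2/T\le\mu\epsilon/64$. ∎

### 4.5 Proof of Lemma 2.1

Run Katyusha from $y$ on $P=g_t+\psi$, where $\psi(x)=\frac\mu2\|x-y\|^2$ on $X$ and $\psi=\infty$ elsewhere. By strong convexity of $g_t$,
$$\min P\le P\big((y+x_t^*)/2\big)\le g_t(x_t^*)+\Delta_t(y)/2.$$
The output $x$ therefore satisfies $\mathbb Eg_t(x)\le\mathbb EP(x)\le\frac12(P(y)+\min P)\le g_t(x_t^*)+\frac34\Delta_t(y)$. ∎

### 4.6 Nonconvex losses

Convexity of the individual losses was used only in Lemmas 4.2 and 2.1. Without it, smoothness and (1) give Lemma 4.2 with $L$ replaced by $L^2/\mu\ge L$, and we run the algorithm with this larger constant. By Lemma 4.3, Algorithm 1 with an exact anchor gradient then halves the expected error with $t+O(L^2/\mu^2)$ queries. For fixed $L/\mu$, this replaces Lemma 2.1. Hence, for fixed $G,\mu,L$, the rates in Section 3 hold when only the averages $g_t$ are assumed strongly convex.

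## 5 Proof of Theorem 3.2

We use the same algorithm with a different schedule. On a bounded domain, the error of an old model grows only linearly with its age, which makes long jumps cheaper.

**Proof of Theorem 3.2.** Fix $x^\circ\in X$ and add $\frac\mu2\|x-x^\circ\|^2$ to every loss, with $\mu=\epsilon/D^2$. This at most doubles $G$ and $L$, and $\epsilon$-accuracy for the new losses implies $\frac32\epsilon$-accuracy for the old ones. Doubling $G,L$ and replacing $\epsilon$ by $\frac23\epsilon$ multiplies both $N$ and $\kappa$ by $3$. This preserves $N\le\kappa\le N^2$ and changes $\Psi$ by a constant factor. For the upper bound we may therefore assume that Assumptions 2.2 and 2.3 both hold, with $\mu=\epsilon/D^2$.

*Direct epochs.* Since $\kappa\ge N$, an epoch is direct exactly when $T<\kappa$. By the first expression in (7) and $K\le\min\{T,4N\}$, such an epoch costs $O(\min\{T,N\}\sqrt{T\kappa}\log N)$. Together with stage 1, these epochs cost $O(\Psi\log N)$.

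*Tracking epochs.* Here $T\ge\kappa\ge N$, so $\rho=1$ and $K\le4N$. Let $J=\lceil\log_2(4N)\rceil$, and let $0$ be the only root. For $k\ge1$, let $r(k)$ be the largest power of two dividing $k$, and set
$$
\pi(k)=k-r(k),\qquad q_k=\min\{1,512J\kappa\,r(k)/T\}.
$$
Then $|\mathcal P(k)|\le J$ and $\sum_{1\le k<K}r(k)\le JK$.

Assume (5) for all indices up to $k$. For $i\in\mathcal P(k)$, the first inequality of Lemma 4.1 and (2) give
$$
\mathbb E\big[\Delta_{t_i}(x_i)+\Delta_{t_i}(x_{\pi(i)})\big]\le\frac\epsilon2+\frac{r(i)s}TGD\le2r(i)\epsilon.
$$
Consequently,
$$
V_k\le\frac{4L}T\sum_{i\in\mathcal P(k)}\frac T{512J\kappa\,r(i)}\cdot2r(i)\epsilon\le\frac{\mu\epsilon}{64},
$$
and (8) again completes the induction. By (2) and (3), the epoch costs
$$
O(JM+J^2\kappa K)=O(J^2\kappa N),
$$
where we used $M\le N^2\le\kappa N$. There are $O(\log n)$ tracking epochs. They occur only if $n>\kappa$, in which case $\Psi=\kappa N$. This proves the upper bound.

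*Lower bound.* Return to the original parameters and set
$$
\mu=\frac{(12C_1)^2\epsilon}{D^2},\qquad N'=\frac G{\sqrt{\mu\epsilon}},\qquad\kappa'=\min\Big\{\frac L\mu,\ c_0N'^2\Big\},\qquad m=\min\{\lfloor n/2\rfloor,\lfloor\kappa'\rfloor\}.
$$
Then $N'=\Theta(N)$ and $\kappa'=\Theta(\kappa)$, and $\kappa'\ge2$ for $N_0$ large enough. Apply Lemma 4.5 with smoothness constant $\kappa'\mu\le L$. Since $m\le\kappa'$, its ball has diameter $D$. The resulting bound is $\Omega(\min\{N',n\}\sqrt{m\kappa'})=\Omega(\Psi)$. ∎

## 6 Proof of Lemma 4.5

The stream begins with old losses of $m$ types and continues with $B$ blocks of new losses. Block $b$ pushes the minimizer along a new direction $u_b$ and then undoes the push. Every type contains a hidden chain of $k$ directions attached to $u_b$. An accurate output must find half of these $mk$ directions, and none can be found before block $b$ begins. The notation of Section 2.3 is not used in this section.

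### 6.1 The instance

Set
$$
k=\max\Big\{1,\Big\lfloor\sqrt{\kappa/(32m)}\Big\rfloor\Big\},\qquad\sigma=\frac{mk^2}\kappa,\qquad\beta=\sqrt{k/\kappa}\le1,\qquad F_0=C_1\sqrt{\sigma\mu\epsilon}.
$$
There are two cases.

- **Case I:** $32m\le\kappa$. Then $1/128\le\sigma\le1/32$.
- **Case II:** $32m>\kappa$. Then $k=1$ and $\sigma=m/\kappa>1/32$.

In both cases $mk^2\le\max\{m,\kappa\}\le c_0N^2$. It follows that
$$
\sqrt\kappa\,F_0\le G/16,\qquad6F_0/\mu\le\varrho\le G/(2\mu).\tag{10}
$$
Next let
$$
n_0=m\Big\lfloor\frac n{2m}\Big\rfloor,\qquad\ell=\Big\lceil\frac{2F_0n}G\Big\rceil,\qquad\phi=\frac{F_0n}\ell,\qquad B=\Big\lfloor\frac n{4\ell}\Big\rfloor.
$$
Then $n/4\le n_0\le n/2$, $\phi\le G/2$ and $\ell\le n/8+1\le n/4$. Hence $B\ge n/(8\ell)=\Omega(\min\{n,N/\sqrt\sigma\})$. We also have $mk\ge m$ and $mk=\sqrt{\sigma m\kappa}\ge\sqrt{m\kappa/128}$. Therefore
$$
Bmk=\Omega\big(\min\{n(m+\sqrt{m\kappa}),\ N\sqrt{m\kappa}\}\big).\tag{11}
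$$

Let the vectors $u_b$ and $v_{b,i,l}$, for $1\le b\le B$, $1\le i\le m$ and $1\le l\le k$, form a uniformly random orthonormal family in $\mathbb R^d$. Write $v_{b,i,0}=\beta u_b$, and define $A_i:\mathbb R^d\to\mathbb R^{Bk}$ by
$$
(A_ix)_{b,l}=\langle v_{b,i,l-1}-v_{b,i,l},\,x\rangle.
$$
This is a difference of two maps of norm at most one, so $\|A_i\|\le2$.

Let $\Lambda=L/8$, and let $H$ be the Huber function given by $H(0)=0$ and $H'(r)=\min\{\Lambda r,G/4\}$ for $r\ge0$. Define
$$
\psi_i(x)=H\big(\operatorname{dist}(A_ix,[-\tau,\tau]^{Bk})\big),\qquad\tau=\min\Big\{\bar y,\frac\epsilon{G\sqrt{Bk}}\Big\},\qquad\bar y=\frac{\beta F_0}{768\mu\sigma}.
$$
The function $H\circ\operatorname{dist}$ is the Moreau envelope of $\frac G4\operatorname{dist}$ with parameter $1/\Lambda$. Thus $\psi_i$ is convex, $(L/2)$-smooth and $(G/2)$-Lipschitz.

Every loss equals $\frac\mu2\|x\|^2$ plus a term specified as follows.

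1. Among the first $n_0$ losses, each $\psi_i$ occurs $n_0/m$ times. We say that these losses have type $i$.
2. Blocks $b=1,\dots,B$ come next. Block $b$ consists of $\ell$ copies of $-\phi\langle u_b,x\rangle$ followed by $\ell$ copies of $\phi\langle u_b,x\rangle$.
3. The remaining losses have no extra term.

Let $X$ be the ball of radius $\varrho$ about the origin. By (10) and $\mu\le L/2$, Assumptions 2.1 and 2.2 hold.

### 6.2 Accurate points use half of the hidden directions

Fix $b$, and let $t=n_0+(2b-1)\ell$ be the middle stage of block $b$. The linear terms of earlier blocks cancel, so
$$
g_t(x)=\frac\mu2\|x\|^2-F\langle u_b,x\rangle+\frac\omega m\sum_{i=1}^m\psi_i(x),
$$
where $F=\phi\ell/t\in[F_0,4F_0]$ and $\omega=n_0/t\in[1/4,1]$. We claim that for $x\in X$,
$$
|\langle v_{b,i,l},x\rangle|\le\tau/2\ \text{ for at least }mk/2\text{ pairs }(i,l)\text{ with }l\ge1\quad\Longrightarrow\quad\Delta_t(x)\ge4\epsilon.\tag{12}
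$$

Let $g^0$ be $g_t$ with $\tau$ replaced by $0$. Then $0\le g^0-g_t\le\frac G4\tau\sqrt{Bk}\le\epsilon$. Let $x^0$ be the minimizer over $\mathbb R^d$ of the quadratic obtained from $g_t$ by replacing each $\psi_i(x)$ with $\frac\Lambda2\|A_ix\|^2$.

By uniqueness and symmetry, $x^0=Pu_b+\sum_{i}\sum_{l\ge1}y_lv_{b,i,l}$ for some scalars $P,y_1,\dots,y_k$. With $y_0=\beta P$, these scalars minimize
$$
\frac\mu2\Big(P^2+m\sum_{l=1}^ky_l^2\Big)-FP+\frac{\omega\Lambda}2\sum_{l=1}^k(y_{l-1}-y_l)^2.
$$
Put $\gamma=\mu m/(\omega\Lambda)\in[8m/\kappa,32m/\kappa]$. The stationarity conditions are
$$
y_{l-1}-y_l=\gamma\sum_{r=l}^ky_r\quad(1\le l\le k),\qquad F=\mu P+\mu\beta m\sum_{r=1}^ky_r.
$$
By backward induction, all the $y_l$ have the sign of $y_k$. Since $F>0$, they are positive and decreasing in $l$. Hence $y_{l-1}\le(1+\gamma k)y_l$.

- In Case I, $\gamma k^2\le1$, so $y_0\le3y_k\le384\sigma y_k$. Also $\beta^2m\sum_{r\ge1}y_r\le\sigma y_0\le y_0$.
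- In Case II, $y_0=(1+\gamma)y_1\le64\sigma y_1$. Also $\beta^2my_1\le\gamma y_1\le y_0$.

In both cases we conclude that
$$
\mu P\le F\le2\mu P,\qquad y_l\ge\frac{\beta P}{384\sigma}\ge\bar y\quad(1\le l\le k).
$$

The quadratic vanishes at the origin, so its value at $x^0$ is nonpositive. For every $i$, this gives
$$
\frac\mu2\|x^0\|^2+\frac{\omega\Lambda}2\|A_ix^0\|^2\le FP\le\frac{F^2}\mu.
$$
By (10), $\|x^0\|\le\sqrt2F/\mu\le\varrho$ and $\Lambda\|A_ix^0\|\le\sqrt\kappa F\le G/4$. So $x^0$ lies in $X$ and in the quadratic region of every Huber term. Consequently $\nabla g^0(x^0)=0$.

Now let $x$ be as in (12). Since $\tau\le\bar y$, it differs from $x^0$ by at least $\bar y/2$ in at least $mk/2$ orthonormal directions. Using $mk\beta^2=\sigma$,
$$
g^0(x)-g^0(x^0)\ge\frac\mu2\|x-x^0\|^2\ge\frac{\mu mk\bar y^2}{16}=\frac{C_1^2\epsilon}{16\cdot768^2}\ge5\epsilon.
$$
Hence $\Delta_t(x)\ge g_t(x)-g_t(x^0)\ge4\epsilon$, which proves (12).

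### 6.3 Each query finds at most one direction per block

Suppose that an $\epsilon$-accurate algorithm makes at most $Bmk/8$ queries in expectation on this random instance. Stop it if it attempts more than $Bmk$ queries. By Markov's inequality, this happens with probability at most $1/8$.

We reveal the random vectors by two rules.

- The vector $u_b$ is revealed when block $b$ begins.
- After a query to a loss of type $i$ is submitted, for each block $b$ that has begun, we reveal the first unrevealed vector among $v_{b,i,1},\dots,v_{b,i,k}$, if there is one.

Consider a simulated oracle which, after this revelation, replaces by zero every row of $A_i$ that still involves an unrevealed vector. It answers queries to all other losses truthfully. Its answers depend only on the query and the revealed vectors.

In the simulated run, conditionally on the past, each unrevealed vector is therefore uniform on the unit sphere of the orthogonal complement of the revealed ones. This complement has dimension at least $d-U$, where $U=B(1+mk)$. For any point $x\in X$ chosen by the algorithm and any unrevealed $v$, Chebyshev's inequality gives
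$$
\Pr\big(|\langle v,x\rangle|>\tau/2\big)\le\frac{4\varrho^2}{\tau^2(d-U)}.
$$

Let $\mathcal E$ be the following event in the simulated run: every query point, and every output at the middle stage of a block, has inner product at most $\tau/2$ in absolute value with each vector that is unrevealed when the point is submitted. There are at most $U$ such points and $U$ vectors. Thus $\Pr(\mathcal E)\ge7/8$ once $d\ge U+32U^2\varrho^2/\tau^2$, which is polynomial in $n$ and $N$.

On $\mathcal E$, the simulated and true runs coincide. Indeed, if the simulated oracle zeroes a row of $A_i$, then both vectors in that row were unrevealed when the query was submitted. The corresponding entry of $A_ix$ lies in $[-\tau,\tau]$, so it contributes to neither the value nor the gradient of $\psi_i$.

Let $Q_b$ be the number of queries made between the beginning of block $b$ and the output at its middle stage. At the time of that output, at most $Q_b$ of the vectors $v_{b,i,l}$ with $l\ge1$ have been revealed. By Markov's inequality, the output has error at least $4\epsilon$ with probability at most $1/4$.

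So, with probability at least $1-\frac18-\frac18-\frac14=\frac12$, the algorithm is not stopped, $\mathcal E$ holds, and the error is below $4\epsilon$. In that event, (12) forces $Q_b>mk/2$. The $B$ time windows are disjoint, so the expected number of queries is at least
$$
\sum_{b=1}^B\mathbb EQ_b\ge\frac{Bmk}4.
$$
This contradicts our supposition, and (11) completes the proof. ∎

## 7 Conclusions

We have determined the gradient complexity of continual finite-sum minimization for $\epsilon\le G^2/L$ up to logarithmic factors, both for strongly convex averages and for convex losses with $G\le LD$. In the central range of the strongly convex case, it is $\frac G\mu\sqrt{Ln/\epsilon}$ up to absolute constants. This improves on the earlier $\tilde O(n/\epsilon^{1/3})$ bound and closes the gap between the exponents $1/4$ and $1/3$. It remains open to find the optimal dependence on the condition number when the individual losses are nonconvex, and the complexity when the dimension is small.
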